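\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf On convergence of imitation dynamics in potential population games:\\ a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zino, Como, and Fagnani (2017) asserts that, in a potential population game, every solution of an imitation dynamics approaches the Nash equilibria of the game restricted to its initial support. This statement is shown to be false, so that it has no proof at full strength. With four or more actions, it fails for the replicator equation and an explicit $C^\infty$ potential. With five or more, a fully supported solution can stay at a positive distance from all Nash equilibria forever. A corrected theorem is proved by a short connectedness argument. It adds one hypothesis: for each action, the rest points at which that action earns more than the average form a closed set. The hypothesis holds for concave potentials and, in any potential game, after almost every constant perturbation of the rewards. The original conclusion is also proved for at most three actions, and for analytic potentials when net imitation rates are comparable to reward differences.
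\end{abstract}

\section{Introduction}

In an imitation dynamics, players meet in pairs and tend to copy whoever earns more. An action that nobody plays cannot be copied, so these dynamics have rest points that are not Nash equilibria \cite{Weibull,HS,Sandholm}. In a potential game, a Lyapunov argument shows that every solution approaches the set of rest points. The delicate question is whether a solution that uses all actions can accumulate at a rest point that is not a Nash equilibrium.

Zino, Como, and Fagnani \cite[Theorem 6]{ZCF} state that it cannot, for any potential game with Lipschitz rewards and any imitation dynamics. Our aim was a simpler proof of that theorem. \emph{This cannot be achieved at full strength, because the theorem is false} (Theorem~\ref{thm:counter}). We prove instead a corrected version (Theorem~\ref{thm:main}), which covers the same class of dynamics under an additional closedness hypothesis. After the standard Lyapunov step, its proof takes a few lines and needs no estimate of the potential near the boundary. We also show that the original statement is true exactly when the number of actions in use is limited to three.

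The argument that a convergent interior solution has a Nash limit is classical \cite{Nachbar,Weibull,HS}, and our proof applies it to a whole connected limit set. For Hessian gradient flows, a class containing the replicator equation of a potential game, Ding and Toh \cite{DT} obtain stationarity of limit points under complementarity or isolation conditions, and also use random perturbations. A later paper by the authors of \cite{ZCF} treats community networks \cite{CFZ}; we neither use nor assess its results.

The work closest to our counterexample is that of Anagnostides, Panageas, Patris, and Sandholm \cite{APPS}. Building on smooth gradient flows that do not converge to a point \cite{PdM,AMA}, they show that follow-the-regularized-leader with Euclidean regularization can stay away from stationarity. The mechanism used below appears in their paper: a flat potential guides the solution along a sine curve, while extra coordinates receive quadratic rewards that are positive at times but negative cumulatively. There, a projection holds the extra coordinates at zero. Here they must stay positive, and so they affect the other coordinates. We handle this by prescribing the entire solution in closed form and fitting the potential to it, which also removes the dwell-time estimates of \cite{APPS}. We further recall, but have not been able to consult, a preprint of Ding and Toh on non-stationary accumulation points of discrete-time entropic mirror descent. We claim no priority for the phenomenon itself.

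Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the corrected theorem and the counterexample. Section~\ref{sec:examples} gives classes of games in which the original conclusion holds, and Section~\ref{sec:conclusion} lists what is left open. Two standard lemmas are proved in the Appendix.

Throughout, $\delta^{(i)}$ is the $i$th standard basis vector, $\|\cdot\|$ is the Euclidean norm, and $\partial_i=\partial/\partial x_i$.

\section{Population Games and Imitation Dynamics}\label{sec:model}

We use the model of \cite{ZCF}. A population game consists of a finite action set $\mc A$ and a Lipschitz reward function $r:\mc X\to\R^{\mc A}$, where $\mc X$ is the probability simplex over $\mc A$. The average reward and the \emph{excess reward} of action $i$ are
\[
\bar r(x)=\sum_jx_jr_j(x),\qquad e_i(x)=r_i(x)-\bar r(x).
\]
For nonempty $\mc S\subseteq\mc A$, let $\mc X_{\mc S}$ be the face of $\mc X$ on which $x_i=0$ for all $i\notin\mc S$. Since $\sum_ix_ie_i(x)=0$, the Nash equilibria of the game restricted to $\mc S$ form the closed set
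\[
\mc N_{\mc S}=\{x\in\mc X_{\mc S}:\ e_i(x)\le0\text{ for all }i\in\mc S\}.
\]
We write $\mc N=\mc N_{\mc A}$. A configuration is \emph{critical} if all the actions it uses earn the same reward. Such configurations form the closed set
\[
\mc Z=\{x\in\mc X:\ x_ie_i(x)=0\text{ for all }i\}=\bigcup_{\emptyset\ne\mc T\subseteq\mc A}\mc N_{\mc T}.
\]

\begin{definition}[Imitation dynamics]
Let $f_{ij}:\mc X\to\R$, $i,j\in\mc A$, be Lipschitz functions whose \emph{net rates} $h_{ij}=f_{ji}-f_{ij}$ satisfy
\begin{equation}\label{eq:sign}
\sgn h_{ij}(x)=\sgn\big(r_i(x)-r_j(x)\big),\qquad x\in\mc X.
\end{equation}
The associated imitation dynamics on $\mc X$ is
\begin{equation}\label{eq:dyn}
\dot x_i=x_ig_i(x),\qquad g_i(x)=\sum_jx_jh_{ij}(x),\qquad i\in\mc A.
\end{equation}
\end{definition}

\begin{example}\label{ex:dyn}
The choice $f_{ij}=(r_j-r_i)/2$ gives the replicator equation $\dot x_i=x_ie_i(x)$. The simulations in \cite{ZCF} use $f_{ij}=\frac12+\frac1\pi\arctan(K_{ij}(r_j-r_i))$ with $K_{ij}>0$. Since rewards are bounded, in both cases there are constants $c,C>0$ such that
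\begin{equation}\label{eq:comparable}
c\,|r_i-r_j|\le|h_{ij}|\le C\,|r_i-r_j|\quad\text{on }\mc X,\qquad i,j\in\mc A.
\end{equation}
We assume \eqref{eq:comparable} only in Corollary~\ref{cor:analytic}.
\end{example}

\begin{lemma}\label{lem:basic}
Every imitation dynamics has the following properties:
\begin{enumerate}
\item[(i)] the support of a solution does not change with time;
\item[(ii)] if $x\in\mc Z$, then $\sgn g_i(x)=\sgn e_i(x)$ for all $i\in\mc A$.
\end{enumerate}
\end{lemma}

\section{Asymptotic Behavior in Potential Population Games}\label{sec:main}

\begin{definition}
A \emph{potential} for the game is a continuous function $\Phi:\mc X\to\R$, of class $C^1$ in the interior of $\mc X$, whose gradient extends continuously to $\mc X$ and satisfies $\partial_i\Phi-\partial_j\Phi=r_i-r_j$ for all $i,j\in\mc A$.
\end{definition}

Integrating along segments, first in the interior and then passing to the limit, we obtain
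\begin{equation}\label{eq:line}
\Phi(y)-\Phi(x)=\int_0^1r\big(x+s(y-x)\big)\cdot(y-x)\,ds,\qquad x,y\in\mc X.
\end{equation}

From now on, $x(t)$ is a solution of an imitation dynamics in a game with potential $\Phi$, $\mc S$ is the support of $x(0)$, and $\Omega$ is the set of accumulation points of $x(t)$ as $t\to\infty$. The assertion of \cite[Theorem 6]{ZCF} is that, with no further hypothesis,
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\dist\big(x(t),\mc N_{\mc S}\big)=0.
\end{equation}
The first step towards it is the usual Lyapunov argument \cite{Sandholm,ZCF}.

\begin{lemma}\label{lem:lyap}
The function $\Phi(x(t))$ is nondecreasing, with a finite limit $\Phi^*$. The set $\Omega$ is a nonempty, compact, connected subset of $\mc Z\cap\mc X_{\mc S}$, on which $\Phi=\Phi^*$. Moreover, $\dist(x(t),\Omega)\to0$.
\end{lemma}

Hence \eqref{eq:goal} holds if and only if $\Omega$ meets none of the sets
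\[
\mc B_i=\{x\in\mc Z\cap\mc X_{\mc S}:\ e_i(x)>0\},\qquad i\in\mc S.
\]
What is true in general is the following weaker statement.

\begin{lemma}\label{lem:key}
There is no $i\in\mc S$ such that $\Omega\subseteq\mc B_i$.
\end{lemma}
\begin{proof}
Otherwise $g_i>0$ on the compact set $\Omega$, by Lemma~\ref{lem:basic}(ii). Then $\frac{d}{dt}\log x_i(t)=g_i(x(t))$ exceeds a positive constant for all large $t$, which contradicts $x_i(t)\le1$.
\end{proof}

\begin{theorem}[Corrected theorem]\label{thm:main}
For a solution of any imitation dynamics in a potential population game, \eqref{eq:goal} holds if and only if $\Omega\cap\mc B_i$ is closed for every $i\in\mc S$. In particular, if the sets $\mc B_i$, $i\in\mc S$, are closed, then \eqref{eq:goal} holds for every imitation dynamics and every initial configuration with support $\mc S$.
\end{theorem}
\begin{proof}
The set $\Omega\cap\mc B_i=\{x\in\Omega:e_i(x)>0\}$ is open in $\Omega$, and by Lemma~\ref{lem:key} it is not all of $\Omega$. Since $\Omega$ is connected, this set is closed if and only if it is empty.
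\end{proof}

\begin{remark}[The gap in the original proof]\label{rem:gap}
The proof in \cite{ZCF} rests on \cite[Lemma 5]{ZCF}. That lemma says that, for $\bar x\in\mc Z\setminus\mc N$, one has $\Phi(x)>\Phi(\bar x)$ at every nearby $x$ that gives positive mass to a best reply to $\bar x$. Take the constant rewards $r=(0,-1,1)$, with $\Phi(x)=x_3-x_2$ and $\bar x=\delta^{(1)}$. The point $x=(1-3\varepsilon,2\varepsilon,\varepsilon)$ uses the best reply, yet $\Phi(x)=-\varepsilon<\Phi(\bar x)$. The estimate in the proof of that lemma needs $x_j-\bar x_j\le0$ for every $j$ that is not a best reply, and here this fails for $j=2$.
\end{remark}

No other argument can close this gap, as we now show.

\begin{theorem}[Counterexample]\label{thm:counter}
For every $n\ge4$, there are a function $\Phi\in C^\infty(\R^n)$ and a fully supported solution $x(t)$ of the replicator equation, for the game with $n$ actions and rewards $r=\nabla\Phi$, such that
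\[
\limsup_{t\to\infty}\dist(x(t),\mc N)>0.
\]
If $n\ge5$, this solution satisfies $\inf_{t\ge0}\dist(x(t),\mc N)>0$.
\end{theorem}

In the construction, actions $1$ and $2$ exchange mass forever, more and more slowly. The vanishing mass of action $3$ serves as a clock that the potential can read. Each remaining action beats the average during part of every oscillation, but still dies out. Oscillation in logarithmic time is a device known from Perron's example in stability theory \cite{Perron}.

\begin{proof}
\emph{Step 1: the curve.} For $4\le i\le n$, define the polynomial
\[
P_i(y)=\tfrac18+(-1)^i(4y-2)-(4y-2)^2,
\]
and set
\[
\gamma_2(\tau)=\frac{2+\sin4\tau}{4},\qquad
\gamma_3(\tau)=\frac1\tau,\qquad
\gamma_i(\tau)=\exp\int_{-\infty}^{\tau}e^vP_i(\gamma_2(v))\,dv,\qquad
\gamma_1=1-\sum_{j=2}^n\gamma_j.
\]
Since $P_i(\gamma_2(v))=-\frac38+(-1)^i\sin4v+\frac12\cos8v$, for $i\ge4$ we have
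\begin{equation}\label{eq:decay}
\log\gamma_i(\tau)=e^\tau\left(-\frac38+(-1)^i\,\frac{\sin4\tau-4\cos4\tau}{17}+\frac{\cos8\tau+8\sin8\tau}{130}\right)\le-\frac{e^\tau}{16},
\end{equation}
because $\sqrt{17}/17<1/4$ and $\sqrt{65}/130<1/16$. As $\frac14\le\gamma_2\le\frac34$, we can fix $\tau_0\ge1$ so that $\gamma_1\ge\frac18$ on $[\tau_0,\infty)$. On this half-line, $\gamma(\tau)$ is a fully supported configuration. Define there
\[
p_i(\tau)=e^{-\tau}\,\frac{\gamma_i'(\tau)}{\gamma_i(\tau)}\quad(1\le i\le n),\qquad
q(\tau)=-\int_\tau^\infty\sum_{i=1}^np_i(v)\gamma_i'(v)\,dv.
\]
Note that $p_3=-e^{-\tau}/\tau$ and that $p_i=P_i(\gamma_2)$ for $i\ge4$.

Call a smooth function on $[\tau_0,\infty)$ \emph{negligible} if it and each of its derivatives are $O(e^{-\tau})$. For $i\ge4$, formula \eqref{eq:decay} shows that the $k$th derivative of $\gamma_i$ is $O(\exp(k\tau-e^\tau/16))$, so $\gamma_i$ is negligible. The functions $\gamma_1,\gamma_2,\gamma_3,1/\gamma_1,1/\gamma_2$ and $p_4,\dots,p_n$ are bounded, as is each of their derivatives. Hence $p_1,p_2,p_3$ are negligible, and so is every product $p_i\gamma_i'$. It follows that $q$ is well defined and negligible.

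\emph{Step 2: the potential.} For $x\in\R^n$ with $0<x_3<1/\tau_0$, put $\tau=1/x_3$ and
\begin{equation}\label{eq:Phi}
\Phi_0(x)=q(\tau)+\sum_{i=1}^2p_i(\tau)\big(x_i-\gamma_i(\tau)\big)+\sum_{i=4}^nP_i(x_2)\big(x_i-\gamma_i(\tau)\big).
\end{equation}
This is the polynomial $\sum_{i\ge4}x_iP_i(x_2)$ plus finitely many terms of the form (polynomial in $x$)$\,\cdot\,\varphi(1/x_3)$, with $\varphi$ negligible. Since $d/dx_3=-\tau^2\,d/d\tau$, the function $\varphi(1/x_3)$ and all its derivatives tend to $0$ as $x_3\downarrow0$. Extending these factors by zero makes $\Phi_0$ smooth on the half-space $\{x_3<1/\tau_0\}$. Let $\Phi=\chi(x_3)\Phi_0$, where $\chi$ is smooth, equals $1$ for $x_3\le1/(3\tau_0)$, and vanishes for $x_3\ge1/(2\tau_0)$. Then $\Phi\in C^\infty(\R^n)$, so $r=\nabla\Phi$ is Lipschitz on $\mc X$ and defines a potential game.

\emph{Step 3: the curve is a solution.} Let $\tau\ge4\tau_0$. Near $\gamma(\tau)$ we have $\Phi=\Phi_0$, and at $x=\gamma(\tau)$ all the differences $x_i-\gamma_i(\tau)$ in \eqref{eq:Phi} vanish. Therefore $r_i(\gamma(\tau))=p_i(\tau)$ for $i\ne3$, and also
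\[
r_3(\gamma(\tau))=-\tau^2\Big(q'-\sum_{i\ne3}p_i\gamma_i'\Big)=-\tau^2p_3\gamma_3'=p_3(\tau).
\]
Moreover, $\bar r(\gamma(\tau))=\sum_i\gamma_ip_i=e^{-\tau}\sum_i\gamma_i'=0$. Now let $\tau(t)=\log(t+e^{4\tau_0})$ and $x(t)=\gamma(\tau(t))$. Since $\dot\tau=e^{-\tau}$,
\[
\dot x_i=e^{-\tau}\gamma_i'=\gamma_ip_i=x_i\big(r_i(x)-\bar r(x)\big),
\]
which is the replicator equation.

\emph{Step 4: the distance from $\mc N$.} Writing $\sigma=\sin4\tau(t)$, we have
\[
e_i(x(t))=\tfrac18+(-1)^i\sigma-\sigma^2,\qquad i\ge4.
\]
Thus $e_4(x(t))\ge\frac18$ whenever $\sigma\ge0$, which happens at arbitrarily large times. If $n\ge5$, then $e_5(x(t))\ge\frac18$ at all other times. The functions $e_i$ are nonpositive on $\mc N$ and have a common Lipschitz constant $L$ on $\mc X$. Hence $\dist(x(t),\mc N)\ge1/(8L)$ at all these times.
\end{proof}

\section{Examples}\label{sec:examples}

We give four classes of potential games in which \eqref{eq:goal} does hold. In the first three, the imitation dynamics is arbitrary. We use the following special case of Theorem~\ref{thm:main} twice: if $\Omega$ is a single point, then that point belongs to $\mc N_{\mc S}$.

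\subsection{Generic games}

\begin{corollary}\label{cor:generic}
If $\mc Z\cap\mc X_{\mc S}$ is finite or countable, then $x(t)$ converges to a point of $\mc N_{\mc S}$. For any potential game and Lebesgue-almost every $b\in\R^{\mc A}$, the potential game with rewards $r+b$ has finitely many critical configurations.
\end{corollary}
\begin{proof}
A nonempty connected subset of a countable set in $\R^{\mc A}$ is a point, which gives the first statement.

The perturbed game has potential $\Phi(x)+b\cdot x$. Fix $\mc T\subseteq\mc A$ with $k+1\ge2$ elements, and fix $j\in\mc T$. The map $F=(r_j-r_i)_{i\in\mc T\setminus\{j\}}$ is Lipschitz from the $k$-dimensional simplex $\mc X_{\mc T}$ to $\R^k$. The area formula \cite[Section 3.3]{EG} gives
\[
\int_{\R^k}\#F^{-1}(y)\,dy=\int_{\mc X_{\mc T}}|\det DF|<\infty,
\]
so almost every fiber of $F$ is finite. The critical configurations of $r+b$ with support $\mc T$ lie in the fiber over $(b_i-b_j)_{i\in\mc T\setminus\{j\}}$. This vector is a surjective linear function of $b$, so the fiber is finite for almost every $b$. There are finitely many sets $\mc T$, and the remaining critical configurations are vertices.
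\end{proof}

\subsection{Concave potentials and congestion games}

This class contains the congestion games whose resource rewards are Lipschitz and nonincreasing. Their equilibria need not be isolated. The proof adapts Mangasarian's observation that the gradient of a convex program is constant on its solution set \cite{Mangasarian}.

\begin{corollary}\label{cor:concave}
If $\Phi$ is concave, then every $\mc B_i$ is closed, and \eqref{eq:goal} holds.
\end{corollary}
\begin{proof}
By concavity and \eqref{eq:line}, $\Phi(w)\le\Phi(y)+r(y)\cdot(w-y)$ for all $w,y\in\mc X$. If $y,z\in\mc N_{\mc T}$, then
\[
\Phi(z)\le\Phi(y)+r(y)\cdot(z-y)\le\Phi(y),
\]
and by symmetry equality holds throughout. Thus $r(y)\cdot(z-y)=0$, and $\Phi(w)\le\Phi(z)+r(y)\cdot(w-z)$ for all $w\in\mc X$. Taking $w=z+\varepsilon(\delta^{(i)}-z)$ and letting $\varepsilon\downarrow0$, we get
\[
e_i(z)=r(z)\cdot(\delta^{(i)}-z)\le r(y)\cdot(\delta^{(i)}-z)=e_i(y),\qquad i\in\mc A.
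\]
By symmetry again, $e_i$ is constant on each $\mc N_{\mc T}$. The continuous function $e_i$ therefore takes finitely many values on $\mc Z$, so $\mc B_i$ is closed.
\end{proof}

\subsection{Games with at most three actions}

Here the idea of \cite{ZCF}, comparing values of the potential near the boundary, can be made to work. It shows that four is the least possible number of actions in Theorem~\ref{thm:counter}.

\begin{corollary}\label{cor:three}
If $|\mc S|\le3$, then \eqref{eq:goal} holds.
\end{corollary}
\begin{proof}
Every point of $\mc B_i$ has $x_i=0$. If $|\mc S|\le2$, then $\mc B_i$ has at most one point and Theorem~\ref{thm:main} applies. So let $\mc S=\{1,2,3\}$ and suppose, after relabeling, that $y\in\Omega\cap\mc B_3$. The set $\mc B_3$ lies in the edge $E=\mc X_{\{1,2\}}$. Choose a closed segment $J\subseteq E$ that is a neighborhood of $y$ in $E$ and on which $e_3>0$.

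We claim that $\Omega\cap J$ contains a segment of positive length. If not, we can shrink $J$ around $y$ so that its boundary relative to $E$ misses $\Omega$. Points of $\Omega$ close to $J$ have $e_3>0$ and so lie in $E$. Hence $\Omega\cap J$ is both open and closed in $\Omega$. By connectedness, $\Omega=\Omega\cap J\subseteq\mc B_3$, contrary to Lemma~\ref{lem:key}.

Let $z$ be the midpoint of such a segment. Then $z_1>0$, so $r_3(z)>\bar r(z)=r_1(z)$. Choose $t$ with $x=x(t)$ sufficiently close to $z$. The point $w=(x_1+x_3,x_2,0)$ then lies in the segment, and $r_3>r_1$ between $w$ and $x$. Since $x_3>0$, \eqref{eq:line} gives $\Phi(x)>\Phi(w)=\Phi^*$. This contradicts Lemma~\ref{lem:lyap}.
\end{proof}

\subsection{Analytic potentials}

The last class includes all linear reward potential games under the dynamics of Example~\ref{ex:dyn}, and all the cases simulated in \cite{ZCF}. The proof is the standard finite-length argument of \L ojasiewicz \cite{Loj,AMA}, in Akin's square-root coordinates \cite{Akin}. See \cite{Benaim,CFS} for related convergence results.

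\begin{corollary}\label{cor:analytic}
If $\Phi$ is real analytic on a neighborhood of $\mc X$ and \eqref{eq:comparable} holds, then $x(t)$ converges to a point of $\mc N_{\mc S}$.
\end{corollary}
\begin{proof}
The function $\Psi(z)=\Phi\big((z_i^2/\|z\|^2)_{i\in\mc A}\big)$ is analytic for $z\ne0$. Along the solution, put
\[
z_i=\sqrt{x_i},\qquad D=\Phi^*-\Phi(x),\qquad V=\sum_ix_ie_i^2=\frac12\sum_{i,j}x_ix_j(r_i-r_j)^2.
\]
Then $\partial_i\Psi(z)=2z_ie_i$ and $\dot z_i=z_ig_i/2$. By \eqref{eq:comparable}, Jensen's inequality, and identity \eqref{eq:Phidot} of the Appendix,
\[
\|\nabla\Psi(z)\|=2\sqrt V,\qquad\|\dot z\|\le C\sqrt V,\qquad-\dot D\ge cV.
\]
If $D$ vanishes at some time, then $z$ is constant afterwards. Assume therefore that $D>0$ at all times.

The \L ojasiewicz inequality \cite{Loj} states that, if $\Psi$ is analytic at $z^*$, then there are $K>0$ and $\theta\in(0,1)$ such that $|\Psi(z)-\Psi(z^*)|^\theta\le K\|\nabla\Psi(z)\|$ in a neighborhood of $z^*$. Cover the compact limit set of $z(t)$, on which $\Psi=\Phi^*$, by finitely many such neighborhoods, and take the largest $K$ and $\theta$. For all large $t$ we get $D^\theta\le2K\sqrt V$, and so
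\[
-\frac{d}{dt}D^{1-\theta}\ge\frac{(1-\theta)c}{2K}\sqrt V\ge\frac{(1-\theta)c}{2KC}\,\|\dot z\|.
\]
Hence $z(t)$ has finite length, and $\Omega$ is a single point.
\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

The convergence statement of \cite{ZCF} is true with at most three actions and false with any larger number, even for the replicator equation and a smooth potential. In general, no action in the initial support can beat the average on the whole limit set. Connectedness turns this fact into convergence to the set $\mc N_{\mc S}$ whenever the sets $\mc B_i$ are closed.

Two questions are not settled here. The first is whether \eqref{eq:goal} holds for analytic potentials, or at least for linear rewards, under the sign condition \eqref{eq:sign} alone. The second is whether a fully supported solution with exactly four actions can stay at a positive distance from $\mc N$.

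\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Part (i) follows from $x_i(t)=x_i(0)\exp\int_0^tg_i(x(s))\,ds$. For (ii), let $x\in\mc Z$. Whenever $x_j>0$ we have $r_j(x)=\bar r(x)$, so $h_{ij}(x)$ has the sign of $e_i(x)$ by \eqref{eq:sign}. The number $g_i(x)$ is a convex combination of these values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
By \eqref{eq:line} and $h_{ij}=-h_{ji}$, along any solution in $\mc X$,
\begin{equation}\label{eq:Phidot}
\frac{d}{dt}\Phi(x)=r(x)\cdot\dot x=\frac12\sum_{i,j}x_ix_j\big(r_i(x)-r_j(x)\big)h_{ij}(x).
\end{equation}
By \eqref{eq:sign}, every term is nonnegative, and all terms vanish exactly when $x\in\mc Z$. Together with Lemma~\ref{lem:basic}(ii), this shows that $\mc Z$ is the set of rest points. Since $\Phi$ is continuous on the compact set $\mc X$, the nondecreasing function $\Phi(x(t))$ has a finite limit $\Phi^*$, and $\Phi=\Phi^*$ on $\Omega$.

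The limit set of a bounded solution of an autonomous Lipschitz differential equation is nonempty, compact, connected, and invariant, and the solution approaches it \cite[Section 6.3]{Teschl}. By invariance, $\Phi$ is constant along the solution starting from any point of $\Omega$. Thus \eqref{eq:Phidot} vanishes on $\Omega$, that is, $\Omega\subseteq\mc Z$. Finally, $\Omega\subseteq\mc X_{\mc S}$ by Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Weibull} J.~W. Weibull, \emph{Evolutionary Game Theory}. MIT Press, 1995.

\bibitem{HS} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{Sandholm} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{ZCF} L.~Zino, G.~Como, and F.~Fagnani, ``On imitation dynamics in potential population games,'' arXiv:1709.04748, 2017.

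\bibitem{Nachbar} J.~H. Nachbar, ```Evolutionary' selection dynamics in games: Convergence and limit properties,'' \emph{International Journal of Game Theory}, vol.~19, pp.~59--89, 1990.

\bibitem{DT} K.~Ding and K.-C. Toh, ``On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem,'' arXiv:2507.15264, 2025.

\bibitem{CFZ} G.~Como, F.~Fagnani, and L.~Zino, ``Imitation dynamics in population games on community networks,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~8, no.~1, pp.~65--76, 2021.

\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm, ``Follow the regularized leader does not converge in constrained optimization,'' arXiv:2610.35004, 2026.

\bibitem{PdM} J.~Palis and W.~de~Melo, \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM Journal on Optimization}, vol.~16, no.~2, pp.~531--547, 2005.

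\bibitem{Perron} O.~Perron, ``Die Stabilit\"atsfrage bei Differentialgleichungen,'' \emph{Mathematische Zeitschrift}, vol.~32, pp.~703--728, 1930.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{Mangasarian} O.~L. Mangasarian, ``A simple characterization of solution sets of convex programs,'' \emph{Operations Research Letters}, vol.~7, no.~1, pp.~21--26, 1988.

\bibitem{Loj} S.~\L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963, pp.~87--89.

\bibitem{Akin} E.~Akin, \emph{The Geometry of Population Genetics}. Springer, 1979.

\bibitem{Benaim} M.~Bena\"im, ``On gradient like properties of population games, learning models and self reinforced processes,'' arXiv:1409.4091, 2014.

\bibitem{CFS} H.~Chen, J.~Fan, and A.~M.-C. So, ``A unified framework for iterate convergence of Bregman proximal methods,'' arXiv:2608.05536, 2026.

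\bibitem{Teschl} G.~Teschl, \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\end{thebibliography}
\end{document}
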